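# The Price of the Square Root: Tight Regret Bounds for Adam on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

SAdam obtains logarithmic regret on strongly convex losses by making two changes to Adam: it removes the square root from the preconditioner, and it lets the second-moment memory grow linearly in time. Gradient descent needs only a new step-size schedule to exploit strong convexity. We ask whether the same is true of Adam, and determine the best regret that any schedule can deliver. With preconditioner $\hat V_t^{\,p}$, parameter $\beta_{2t}=1-t^{-\nu}$ and SAdam's vanishing damping, this regret is
$$\Theta\big(T^{\,1-\nu/(1+|1-p|)}\big)$$
for all $p>0$ and $\nu\in(0,1]$, except at SAdam's own choice $p=\nu=1$. Both changes are therefore necessary. In particular, optimally scheduled Adagrad and AdamNC have regret $\Theta(T^{1/3})$. We also show that Adam's optimal regret is $\Theta((1-\beta_2)^{2/3}T)$ for $\beta_2$ near one, and that AMSgrad cannot improve on $\sqrt T$. The lower bounds allow momentum and hold for all predetermined schedules, including non-monotone and horizon-dependent ones.

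## 1 Introduction

In online convex optimization, a learner picks $\mathbf x_t$ from a convex set $\mathcal D\subseteq\mathbb R^d$ in each round $t$ and then pays a convex loss $f_t(\mathbf x_t)$. Its performance is measured by the regret
$$R(T):=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal D}\sum_{t=1}^Tf_t(\mathbf x).$$
Online Gradient Descent (OGD) has $O(\sqrt T)$ regret with steps of order $1/\sqrt t$ (Zinkevich, 2003). On strongly convex losses, steps of order $1/t$ reduce this to $O(\log T)$ (Hazan et al., 2007). Only the schedule changes.

For Adam (Kingma and Ba, 2015), the known route to logarithmic regret changes the algorithm itself. SAdam (Wang et al., 2019) divides by the second moment instead of its square root, and takes $1-\beta_{2t}$ of order $1/t$. These changes suffice, but the analysis does not say whether they are needed. How much can Adam gain from strong convexity if we keep its square root, or its short memory, and choose the best possible schedule?

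We answer this question for every power $p>0$ of the preconditioner and a general class of memories. If the square root is kept and the memory is that of SAdam, the optimal regret is
$$\Theta\Big(d\,\big(G_\infty^4D_\infty^2T/\lambda\big)^{1/3}\Big),$$
where $\lambda$ is the strong convexity modulus, and $G_\infty$ and $D_\infty$ bound the gradients and the diameter. Thus Adagrad and AdamNC can exploit strong convexity, but remain polynomially far from the minimax rate. The optimum is attained by $\alpha_t\propto t^{-2/3}$.

We also show that SAdam's requirement $\alpha=\Omega(G_\infty^2/\lambda)$ is necessary for sublinear worst-case regret. Finally, no choice of power and schedule gives a strongly convex counterpart of AMSgrad.

**Notation.** Bold letters are vectors, $\mathbf g_t=\nabla f_t(\mathbf x_t)$, and $(z)_+=\max\{z,0\}$. For $H\succ0$, let $\|\mathbf x\|_H^2=\mathbf x^\top H\mathbf x$, and let $\Pi^H_{\mathcal D}$ be the projection onto $\mathcal D$ in this norm. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the parameters $p,\beta_1,n_1$ of Section 3.1.

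## 2 Related Work

Logarithmic regret for an adaptive diagonal method goes back to the report of Duchi et al. (2010), which removes the square root from Adagrad (Duchi et al., 2011). Mukkamala and Hein (2017) study this method as SC-Adagrad and extend it to SC-RMSprop. Wang et al. (2019) add decaying momentum to obtain SAdam, and Alacaoglu et al. (2020) allow constant momentum. Their guarantees for strongly convex losses concern $p=1$ and linearly growing memory. Other powers, and the removal of the root, have also been studied for deep networks (Chen et al., 2020; Lin et al., 2024).

On the negative side, Reddi et al. (2018) show that Adam can have linear regret on convex losses, and propose AMSgrad and AdamNC as repairs. Heilman and Mohanty (2026) extend the counterexample to all constant $\beta_1,\beta_2$. Wang and Klabjan (2022) give a strongly convex stochastic problem on which Adam does not converge. Kim (2026) bounds stationarity from below in terms of the memory, under a cap on the step sizes. To our knowledge, no earlier work determines the optimal regret over all schedules under strong convexity, or rules out logarithmic regret for Adagrad and AdamNC under every schedule.

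We borrow two ideas. That the second moment can be made to discount the informative gradients is the mechanism of Reddi et al. (2018). Our treatment of momentum, Lemma 1, is a time-varying form of an identity of Alacaoglu et al. (2020).

## 3 $p$-Adam

We first define a family containing Adam, AdamNC and SAdam. We then bound its regret from both sides, and finally turn to AMSgrad.

### 3.1 The Algorithm

**Definition 1.** A differentiable $f$ is $\lambda$-strongly convex on $\mathcal D$ if $f(\mathbf y)\ge f(\mathbf x)+\nabla f(\mathbf x)^\top(\mathbf y-\mathbf x)+\frac\lambda2\|\mathbf y-\mathbf x\|^2$ for all $\mathbf x,\mathbf y\in\mathcal D$.

**Assumption 1.** Each $f_t$ is $\lambda$-strongly convex, and $\|\nabla f_t\|_\infty\le G_\infty$ on $\mathcal D$.

**Assumption 2.** The set $\mathcal D$ is closed and convex, contains $\mathbf 0$, and has $\ell_\infty$-diameter at most $D_\infty$.

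A problem satisfying both assumptions is called *admissible*. We write $\rho=G_\infty/(\lambda D_\infty)$ and assume $\rho\ge1$, which can be arranged by enlarging $G_\infty$.

**Algorithm 1 ($p$-Adam).** Start from $\mathbf m_0=\mathbf x_1=\mathbf 0$ and $V_0=0$. For $t=1,\dots,T$, compute
$$
\begin{aligned}
\mathbf m_t&=\beta_{1t}\mathbf m_{t-1}+(1-\beta_{1t})\mathbf g_t,\\
V_t&=\beta_{2t}V_{t-1}+(1-\beta_{2t})\,\mathrm{diag}(\mathbf g_t\mathbf g_t^\top),\\
\hat V_t&=V_t+(\epsilon+\delta/t)I,\\
\mathbf x_{t+1}&=\Pi_{\mathcal D}^{\hat V_t^p}\big(\mathbf x_t-\alpha_t\hat V_t^{-p}\mathbf m_t\big).
\end{aligned}
$$

A *schedule* is any positive sequence $\{\alpha_t\}$ fixed before the first round. It may depend on $T,\lambda,G_\infty,D_\infty$. The other parameters are assumed throughout to satisfy two conditions.

**Condition 1.** The sequence $\beta_{1t}\in[0,\beta_1]$ is non-increasing, with $\beta_1<1$. The damping parameters $\epsilon,\delta\in[0,G_\infty^2]$ are not both zero.

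**Condition 2.** The *memory* $n_t=1/(1-\beta_{2t})\ge1$ is non-decreasing, and $n_t/t$ is non-increasing.

The family contains the following methods.

- SAdam with $\beta_{2t}=1-\gamma/t$ has $p=1$, $n_t=t/\gamma$ and $\epsilon=0$.
- AdamNC has $p=1/2$ and $n_t=t$. Without momentum it is Adagrad.
- Bias-corrected Adam has $p=1/2$ and $n_t=(1-\beta_2^t)/(1-\beta_2)$, so $n_1=1$. The correction of its first moment is absorbed into $\alpha_t$.

The choice $n_t=t^\nu$ with $\nu\in(0,1]$, used by Shazeer and Stern (2018), also satisfies Condition 2.

Our bounds are stated in terms of
$$
\sigma_t=\begin{cases}\max\{\epsilon/G_\infty^2,\ (\rho^2/n_t)^{1/(2-p)}\},&p<1,\\[2pt] \max\{\epsilon/G_\infty^2,\ n_t^{-1/p}\},&p\ge1,\end{cases}
\qquad\qquad
r_t=\frac{G_\infty^2}{\lambda n_t}\,\sigma_t^{-|1-p|}.
$$
Here $\sigma_t$ acts as a floor for the normalized second moment. In $r_t$, the first factor is the cost of forgetting, and the second is the cost of using a power other than one.

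### 3.2 Theoretical Guarantees

**Theorem 1.** Let $q=(1-p)_+$ and $K=10\cdot3^p(n_1+p)$. With the schedule
$$\alpha_t=\frac{KG_\infty^{2p}}{\lambda\,n_t\,\sigma_t^{\,q}},$$
$p$-Adam satisfies $R(T)\le Cd\sum_{t=1}^Tr_t$ for every $T$ and every admissible problem.

Our main result is that no schedule does essentially better.

**Theorem 2.** There are $c,C>0$ such that the following holds whenever $\epsilon\le cG_\infty^2$ and $n_T\ge C\rho^{2\max\{1,p\}}$. For every schedule, there is an admissible problem with quadratic losses on a cube for which $p$-Adam has
$$R(T)\ge c\,d\,T\,r_T .$$

**Remark 1.** Since $tr_t$ is non-decreasing, the two bounds differ by at most $O(\log T)$. The lower bound rests on a dichotomy. Large steps can be made to oscillate. With small steps, weak gradients first move the iterate away from the optimum while $V_t$ is small. Strong, nearly cancelling gradients then inflate $V_t$ and keep it there. The main difficulty is to find a place and a time scale for these two phases in a schedule that has no regularity.

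Let $R^*(T)$ be the infimum, over all schedules, of the worst regret over admissible problems. With vanishing damping and $p\neq1$, the logarithmic gap disappears.

**Corollary 3.** Let $\epsilon=0$ and $n_T\ge C\rho^{2\max\{1,p\}}$. Then
$$
R^*(T)=\begin{cases}\Theta\big(d\lambda D_\infty^2\,T\,(\rho^2/n_T)^{1/(2-p)}\big),&p<1,\\[2pt]
\Theta\big(dG_\infty^2\lambda^{-1}\,T\,n_T^{-1/p}\big),&p>1.\end{cases}
$$
The two changes made by SAdam have the following effects. In the first row, $1-\beta_2\le c/\rho^2$ and $T$ is sufficiently large.

| | With the root ($p=1/2$) | Without the root ($p=1$) |
|---|---|---|
| Constant $\beta_2$, bias-corrected | $\Theta\big(d(G_\infty^4D_\infty^2/\lambda)^{1/3}(1-\beta_2)^{2/3}T\big)$ | $\Theta\big(d(G_\infty^2/\lambda)(1-\beta_2)T\big)$ |
| $\beta_{2t}=1-\gamma/t$ | $\Theta\big(d(G_\infty^4D_\infty^2/\lambda)^{1/3}T^{1/3}\big)$ | $O\big(d(G_\infty^2/\lambda)\log T\big)$ |

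The last entry is the known worst-case rate of SAdam. Within the power family, no other member has sub-polynomial regret.

**Corollary 4.** Let $\epsilon=0$ and $\beta_{2t}=1-t^{-\nu}$ with $\nu\in(0,1]$. If $(p,\nu)\ne(1,1)$, then as $T\to\infty$ with the other parameters fixed,
$$R^*(T)=\Theta\big(T^{\,1-\nu/(1+|1-p|)}\big).$$

**Remark 2.** A fixed $\epsilon>0$ limits how far the preconditioner can adapt, and the theorems quantify what this buys. For AdamNC they show that $R^*(T)$ equals
$$\frac{dG_\infty^2}{\lambda}\min\Big\{\frac{G_\infty}{\sqrt\epsilon},\ \Big(\frac{T}{\rho^2}\Big)^{1/3}\Big\}$$
up to a factor $O(\log T)$. Logarithmic growth is eventually restored, but the factor $G_\infty/\sqrt\epsilon$ is unavoidable. For $\sqrt\epsilon=10^{-8}$ and $G_\infty=\rho=1$, the two terms cross at $T=10^{24}$.

Wang et al. (2019) require $\alpha=\Omega(G_\infty^2/\lambda)$. This requirement is also necessary.

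**Corollary 5.** Consider SAdam with $\beta_{2t}=1-\gamma/t$ and $\alpha_t=\alpha/t$. If $\alpha\le cG_\infty^2/\lambda$ and $T\ge C\rho^2$, then some admissible problem has $R(T)\ge c\,d\lambda D_\infty^2T$.

SAdam is the strongly convex counterpart of AdamNC. The other repair of Reddi et al. (2018) has no such counterpart. Define $p$-AMSgrad by using $\hat V_t=\max_{s\le t}V_s+(\epsilon+\delta/t)I$ in Algorithm 1, with the maximum taken entrywise.

**Theorem 6.** Let $p>0$, $\epsilon\le cG_\infty^2$, $T\ge C\rho^{2\max\{1,p\}}$ and $n_T\le\rho\sqrt T$. For every schedule, there is an admissible problem on which $p$-AMSgrad has
$$R(T)\ge c\,dG_\infty D_\infty\sqrt T.$$

This covers every constant $\beta_2$ once $T$ is large. The order $\sqrt T$ is what AMSgrad already guarantees on merely convex losses (Alacaoglu et al., 2020).

## 4 Conclusion and Future Work

We have determined how much an Adam-type method can gain from strong convexity through its schedule alone. With vanishing damping, keeping the square root costs $T^{1/3}$ and keeping a bounded memory costs linear regret. The maximum in AMSgrad removes the benefit of strong convexity altogether.

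These are worst-case results, and the losses in our lower bounds change character over time. The optimal rates for i.i.d. losses may differ. It would also be useful to have a data-dependent form of Theorem 1, and to treat memories outside Condition 2.

## A Proof of Theorem 1

In all proofs we divide decisions by $D_\infty$ and losses by $G_\infty D_\infty$, and rescale $\alpha_t,\epsilon,\delta$ accordingly. Thus
$$G_\infty=D_\infty=1,\qquad\lambda=1/\rho,\qquad\epsilon,\delta\le1,\qquad r_t=\rho\,\sigma_t^{-|1-p|}/n_t.$$
Set $n_0=0$. Condition 2 gives $n_t\le n_1t$, $\;0\le n_t-n_{t-1}\le n_1$, and $n_s\ge n_ts/t$ for $s\le t$. Both $\sigma_t$ and $r_t$ are non-increasing. Also $n_tr_t\ge1$, because $\sigma_t\le\rho^{2/(2-p)}$ for $p<1$ and $\sigma_t\le1$ for $p\ge1$.

Let $b_t=\beta_{1t}/(1-\beta_{1t})$ and $b=\beta_1/(1-\beta_1)$. The momentum update can be written as
$$\mathbf g_t=(1+b_t)\mathbf m_t-b_t\mathbf m_{t-1}.\tag{1}$$
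Fix $\mathbf u\in\mathcal D$, and put $\mathbf y_t=\mathbf x_t-\mathbf u$, $\;\boldsymbol\Delta_t=\mathbf x_t-\mathbf x_{t+1}$ and $H_t=\hat V_t^p/\alpha_t$, with $H_0=0$. The optimality condition of the projection gives
$$\mathbf m_t^\top\mathbf y_{t+1}\le\tfrac12\big(\|\mathbf y_t\|_{H_t}^2-\|\mathbf y_{t+1}\|_{H_t}^2-\|\boldsymbol\Delta_t\|_{H_t}^2\big).\tag{2}$$
Taking $\mathbf u=\mathbf x_t$ shows that $\mathbf m_t^\top\boldsymbol\Delta_t\ge0$.

**Lemma 1.** For every schedule and every $\mathbf u\in\mathcal D$,
$$-bd\le\sum_{t=1}^T(\mathbf g_t-\mathbf m_t)^\top\mathbf y_t\le bd+b\sum_{t=1}^T\mathbf m_t^\top\boldsymbol\Delta_t.$$

*Proof.* Set $b_{T+1}=0$. By (1), the middle expression equals
$$\sum_tb_{t+1}\mathbf m_t^\top\boldsymbol\Delta_t+\sum_t(b_t-b_{t+1})\mathbf m_t^\top\mathbf y_t.$$
The first sum lies between $0$ and $b\sum_t\mathbf m_t^\top\boldsymbol\Delta_t$. The second has absolute value at most $bd$, since $b_t$ is non-increasing and $|\mathbf m_t^\top\mathbf y_t|\le d$. ∎

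Let $\mathbf u$ be the best fixed decision. Strong convexity gives $R(T)\le\sum_t(\mathbf g_t^\top\mathbf y_t-\frac\lambda2\|\mathbf y_t\|^2)$. Apply Lemma 1 and (2). For half of the negative term, use $\sum_t\|\boldsymbol\Delta_t\|^2\le4\sum_t\|\mathbf y_t\|^2+d$. This yields
$$R(T)\le(b+1)d+\sum_{i=1}^d(P_{1,i}+P_{2,i}),\tag{3}$$
where, dropping the coordinate index and writing $h_t$ for the diagonal entry of $H_t$,
$$P_1=\frac12\sum_t\Big(h_t-h_{t-1}-\frac\lambda2\Big)_+,\qquad P_2=\sum_t\Big((1+b)|m_t\Delta_t|-\frac{h_t+\lambda}{16}\Delta_t^2\Big).$$
For our schedule, $h_t=\lambda n_t\sigma_t^q\hat v_t^p/K$. Moreover $\hat v_t\le3$, and for $t\ge2$,
$$(1-n_1/n_t)\,\hat v_{t-1}\le\hat v_t\le\hat v_{t-1}+1/n_t.\tag{4}$$

**Bounding $P_1$ for $p\ge1$.** By (4), $h_t-h_{t-1}\le(\lambda/K)(3^pn_1+p3^{p-1})\le\lambda/2$. The same bound holds for $t=1$. Hence $P_1=0$.

**Bounding $P_1$ for $p<1$.** The sequences $n_t\sigma_t$ and $n_t\sigma_t^{1-p}$ are non-decreasing. Write $h_t=(\lambda/K)(k_t+l_t)$, where $k_0=l_0=0$ and
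$$k_t=\min\{n_t\sigma_t^{1-p}\hat v_t^p,\ n_t\sigma_t\},\qquad l_t=\psi_t(\hat v_t),\qquad\psi_t(v)=(n_t\sigma_t^{1-p}v^p-n_t\sigma_t)_+.$$
The function $\psi_t$ is non-decreasing and $n_t$-Lipschitz, and it vanishes for $v\le\sigma_t$. For $\sigma_t<v\le3$, with $\psi_0=0$,
$$\psi_t(v)-\psi_{t-1}(v)\le(n_t-n_{t-1})\sigma_t^{1-p}v^p\le3n_1.$$
Together with (4), this gives $l_t-l_{t-1}\le4n_1$.

If $\sigma_t=\epsilon$, then $k_t\le n_t\epsilon$ and $k_{t-1}\ge n_{t-1}\epsilon$. So $h_t-h_{t-1}\le5n_1\lambda/K\le\lambda/2$, and round $t$ contributes nothing to $P_1$.

The remaining rounds form an initial segment $1,\dots,T_1$, on which $\lambda\sigma_t=r_t$. By (4), $k_t\ge(1-n_1/n_t)k_{t-1}$, so $(k_{t-1}-k_t)_+\le n_1\sigma_t$. Also $k_{T_1}\le n_1T_1\sigma_{T_1}\le n_1\sum_{t\le T_1}\sigma_t$. Therefore
$$P_1\le\frac\lambda{2K}\sum_{t\le T_1}(k_t-k_{t-1})_+=\frac\lambda{2K}\Big(k_{T_1}+\sum_{t\le T_1}(k_{t-1}-k_t)_+\Big)\le\sum_{t=1}^Tr_t.$$

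**Bounding $P_2$.** The following lemma is proved in Appendix D.

**Lemma 2.** $P_2\le C\sum_{t=1}^Tr_t$.

Substituting these bounds into (3), and using $r_1\ge1/n_1$, proves the theorem. ∎

## B Proof of Theorem 2

**Reductions.** On a cube, with losses $\sum_if_t(x_i)$, the coordinates evolve independently and their regrets add. It therefore suffices to take $d=1$ and $\mathcal D=[0,1]$.

We may also assume $\rho\ge\rho_0$ for a large constant $\rho_0=\rho_0(p,\beta_1,n_1)$. Otherwise, before normalizing, shrink the side of the cube to $G_\infty/(\lambda\rho_0)$. This changes the hypotheses and the conclusion only by constant factors. The constants obtained below do not depend on $\rho_0$, which is fixed last.

Let $B=1+2b$ and $\mu=1/(2B)$. The adversary chooses $m_t\in[-\mu,\mu]$ directly, defines $g_t$ by (1), and presents
$$f_t(x)=g_t(x-x_t)+\tfrac\lambda2(x-x_t)^2.$$
This is admissible, since $|f_t'|\le\frac12+\lambda\le1$. The algorithm is deterministic, so the whole loss sequence can be fixed in advance. The point $x_{t+1}$ is $x_t-\eta_tm_t$ clipped to $[0,1]$, where $\eta_t=\alpha_t/\hat v_t^p$. By Lemma 1, for every $u\in[0,1]$,
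$$R(T)\ge\Gamma(u)-b,\qquad\Gamma(u):=\sum_{t=1}^T\Big(m_t(x_t-u)-\frac\lambda2(x_t-u)^2\Big).\tag{5}$$

Write $n=n_T$. All our strategies have $m_t=0$ for $t\le T/4$. For $t>T/4$ we have $n/4\le n_t\le n$, and the damping is at most $\bar\epsilon:=\epsilon+4/T$. Consequently,
$$v_t\le\frac4n\sum_{s\le t}\Big(1-\frac1n\Big)^{t-s}g_s^2,\qquad\sum_tg_t^2\le B^2\sum_tm_t^2.\tag{6}$$

We call a round *idle* if $m_t=\lambda x_t$. An idle round contributes $m_t^2/(2\lambda)\ge0$ to $\Gamma(0)$. Idling from the first round keeps $x_t=m_t=0$.

**Slow and fast blocks.** Fix the constants
$$Q=4+\frac{64}\mu,\qquad A=\Big(\frac{8e}{\mu^2}\Big)^p,\qquad M=16\cdot40^pQA,\qquad\kappa=\frac{(8M)^{-1/p}}{10},$$
and define
$$w(\ell)=\min\{1,\ell/n\},\qquad\theta(\ell)=\frac{w(\ell)^p}{M\lambda\ell}.$$
A *block* is a set of consecutive rounds in $(T/4,T]$ that starts at an odd round and has even length. A block of length $\ell$ is *slow* if at least $\ell/4$ of its odd rounds have $\alpha_t\le\theta(\ell)$. Otherwise it is *fast*, and then more than $\ell/4$ of its odd rounds have $\alpha_t>\theta(\ell)$.

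Let $\ell_0$ be an even integer satisfying
$$\rho^{1+p}\le\ell_0\le T/64,\qquad\bar\epsilon\le\kappa\,w(\ell_0).\tag{7}$$
Starting at the first odd round after $T/2$, place as many consecutive blocks of length $\ell_0$ as fit. These *base blocks* cover at least $T/4$ rounds. The next two lemmas are proved in Appendices E and F.

**Lemma 3.** Suppose that more than half of the base blocks are fast. For each $z\in[\bar\epsilon,1]$, the adversary can ensure
$$\Gamma(0)\ge cT\min\{\rho z,\ \lambda,\ z^{1-p}\theta(\ell_0)\}.$$

**Lemma 4.** Suppose that at least half of the base blocks are slow. Then the adversary can ensure
$$\max\{\Gamma(0),\Gamma(1)\}\ge c\lambda T\,w(\ell_0).$$

**Choosing the scale.** Write $\sigma=\sigma_T$. Since $\sigma\ge1/n$ and $n\le n_1T$, we have $\bar\epsilon\le5n_1\sigma$. With suitable constants, the hypotheses of the theorem give $\sigma\le\kappa/(640n_1^2)$.

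*Case $p<1$.* Here $\sigma^{2-p}\ge\rho^2/n$. Hence $\sigma n\ge\rho^2$ and $r_T\le\lambda\sigma$. Let $\ell_0$ be the least even integer that is at least $5n_1\sigma n/\kappa$. Then $\ell_0\le10n_1\sigma n/\kappa\le n/(64n_1)$, so (7) holds. Moreover,
$$\lambda w(\ell_0)\ge\lambda\sigma\ge r_T,\qquad\theta(\ell_0)=\frac{\rho\,w(\ell_0)^{p-1}}{Mn}\ge c\,r_T.$$
Take $z=1$ in Lemma 3.

*Case $p\ge1$.* Here $\sigma^p\ge1/n$. Hence $r_T\le\rho\sigma$, and also $r_T\le\rho n^{-1/p}\le\lambda$. Let $\ell_0$ be the largest even integer that is at most $n/(64n_1)$. Then $\ell_0\ge n/(128n_1)\ge\rho^{1+p}$, so (7) holds. Moreover, $w(\ell_0)\ge c$ and $\theta(\ell_0)\ge c\rho/n$. Take $z=5n_1\sigma$ in Lemma 3, so that $z^{1-p}\theta(\ell_0)\ge c\,r_T$.

In both cases, whichever lemma applies gives $\max_u\Gamma(u)\ge cTr_T$. Finally, $Tr_T\ge\rho/n_1$, so the term $b$ in (5) is absorbed when $\rho_0$ is large. ∎

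## C Proofs of Corollaries 3–5

Let $\epsilon=0$. Then $r_t$ is proportional to $n_t^{-a}$, where $a=1/(1+|1-p|)$. If $p\ne1$, then $a<1$ and $r_t\le r_T(T/t)^a$. Hence $\sum_tr_t\le Tr_T/(1-a)$, and Theorems 1 and 2 match. This proves Corollaries 3 and 4 for $p\ne1$.

For $p=1$, the two bounds are proportional to $\sum_t1/n_t$ and $T/n_T$. These have the same order when $n_t=t^\nu$ with $\nu<1$. When $n_t=t/\gamma$, the sum is $O(\log T)$.

For bias-corrected Adam, $n_t$ lies between $1-1/e$ and $1$ times $\min\{t,1/(1-\beta_2)\}$. Thus, for large $T$, $n_T=\Theta(1/(1-\beta_2))$ and $\sum_t1/n_t=\Theta((1-\beta_2)T)$. This completes the table.

For Corollary 5, use the reductions of Appendix B and its choice of $\ell_0$ for $p=1$. Then $\theta(\ell_0)=\rho/(Mn_1T)$. In normalized units, $\alpha_t\le2c\rho/T$ for $t>T/2$, so every base block is slow when $c$ is small. Lemma 4 and (5) give $R(T)\ge c\lambda T-b$. The term $b$ is absorbed because $\lambda T\ge C\rho$. ∎

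## D Proof of Lemma 2

We use the inequality
$$(1+b)|m\Delta|-\frac{h+\lambda}{16}\Delta^2\le\frac{4(1+b)^2m^2}{h+\lambda}.\tag{8}$$

**Case $p\ne1$.** Partition $\{1,\dots,T\}$ into windows, working backwards from $T$. The window ending at $\tau$ has length $L=\max\{1,\lfloor n_\tau/(2n_1)\rfloor\}$.

Fix a window $J=\{a,\dots,\tau\}$, and write $n=n_\tau$ and $\sigma=\sigma_\tau$. Then $n/(4n_1)\le L\le n$, and $n/2\le n_t\le n$ on $J$. Since $(1-1/x)^{x-1}\ge1/e$ for $x>1$,
$$v_t\ge\frac1{en}\sum_{s=a}^tg_s^2\qquad(t\in J).$$

Split $m_t=m_t'+m_t''$, where $m_t'$ comes from the gradients in $J$ and $m_t''$ from earlier ones. Then $\sum_{t\in J}|m_t''|\le b$. Jensen's inequality gives $m_t'^2\le\sum_{s=a}^t\beta_1^{t-s}g_s^2$. Hence $W_t:=\sum_{s=a}^tm_s'^2$ satisfies $W_t\le(1+b)en\,v_t$, as well as $W_t\le n$. It follows that
$$h_t+\lambda\ge c\lambda\big(1+n\sigma^q(\epsilon+W_t/n)^p\big).$$
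Apply (8) to $m_t'$, use $|\Delta_t|\le1$ for $m_t''$, and compare the resulting sum with an integral. The window contributes to $P_2$ at most
$$C+C\rho\int_0^1\frac{n\,dz}{1+n\sigma^q(\epsilon+z)^p}.$$
For $p<1$, the integral is at most $\sigma^{p-1}/(1-p)$. For $p>1$, the denominator is at least $n\max\{\sigma,z\}^p$, so the integral is at most $p\sigma^{1-p}/(p-1)$.

Since $nr_\tau\ge1$, the window contributes at most $Cnr_\tau\le C\sum_{t\in J}r_t$. Summing over the windows proves the claim.

**Case $p=1$.** Let $E_t=1+n_tv_t$, so that $h_t+\lambda\ge\lambda E_t/K$. We have
$$E_t-E_{t-1}\ge g_t^2-v_{t-1}\ge-1.$$
Thus $E_s\le(1+t-s)E_t$ for $s\le t$. Using $m_t^2\le\sum_{s\le t}\beta_1^{t-s}g_s^2$, we obtain
$$\sum_t\frac{m_t^2}{E_t}\le(1+b)^2\sum_t\frac{g_t^2}{E_t}\le(1+b)^2\sum_t\frac{E_t-E_{t-1}+v_{t-1}}{E_t}\le(1+b)^2\Big(\log E_T+2\sum_t\frac1{n_t}\Big).$$
Finally, $\log E_T\le\log(1+n_1T)\le C\sum_t1/n_t$. The claim follows from (8). ∎

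## E Proof of Lemma 3

Put $a=\mu\sqrt z/2$. The adversary idles outside the base blocks. For each odd $t$ in a base block, it plays
$$m_t=-a,\qquad m_{t+1}=a+2\lambda x_{t+1}.$$
These values lie in $[-\mu,\mu]$ when $\rho\ge4/\mu$. Since $x_{t+1}\ge x_t$, the two rounds contribute to $\Gamma(0)$ at least
$$a(x_{t+1}-x_t)+\lambda x_{t+1}^2\ge\min\{a^2\eta_t,\lambda\}.\tag{9}$$
The last inequality holds because either $x_{t+1}-x_t=a\eta_t$ or $x_{t+1}=1$.

We also have $m_t^2+m_{t+1}^2\le3a^2+8\lambda^2x_{t+1}^2$. Including the idle rounds gives
$$\sum_tm_t^2\le2a^2T+8\lambda\Gamma(0).$$
If $\Gamma(0)\ge\rho zT$, we are done. Otherwise $\sum_tm_t^2\le9zT$, and (6) gives $\sum_tv_t\le36B^2zT$. By Markov's inequality, all but at most $T/64$ rounds in the base blocks have $\hat v_t\le Cz$.

The fast base blocks contain more than $T/32$ odd rounds with $\alpha_t>\theta(\ell_0)$. At least $T/64$ of these therefore have $a^2\eta_t\ge cz^{1-p}\theta(\ell_0)$. Sum (9) over them. All other pairs and idle rounds contribute non-negative amounts. ∎

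## F Proof of Lemma 4

We begin with the two phases described in Remark 1. On a fast block, weak gradients carry the iterate across the domain.

**Lemma 5.** Let $J$ be a fast block of length $L\ge\ell_0$ starting at $\tau$. Suppose that $|m_{\tau-1}|\le\lambda$ and $nv_{\tau-1}\le\kappa L$. Play $m_t=-\lambda$ on the odd rounds of $J$, and $m_t=0$ on its even rounds. Then $x_{\tau+L}=1$.

*Proof.* On $J$ we have $|g_t|\le B\lambda$. These gradients contribute at most $4B^2\lambda^2w(L)$ to $v_t$, which is at most $\kappa w(L)$ when $\rho$ is large.

The rest of $v_t$ is at most $(1-1/n)^{t-\tau+1}v_{\tau-1}$. Its sum over $J$ is at most $v_{\tau-1}\min\{L,n\}\le\kappa Lw(L)$. So it exceeds $8\kappa w(L)$ in at most $L/8$ rounds.

Using (7) for the damping, we find at least $L/8$ odd rounds with $\alpha_t>\theta(L)$ and $\hat v_t\le10\kappa w(L)$. In each of them,
$$\lambda\eta_t\ge\frac1{ML(10\kappa)^p}=\frac8L.$$
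The iterate never decreases on $J$, so it reaches $1$. ∎

On a slow block, strong gradients hold the iterate in place while it accumulates loss.

**Lemma 6.** Let $I$ be a slow block of length $\ell\ge\ell_0$ starting at $\tau$, with $m_{\tau-1}=0$ and $x_\tau=1$. There is a choice of $m_t\in\{0,\pm\mu\}$ on $I$ for which
$$\sum_{t\in I}m_tx_t\ge64\lambda\ell.$$
By symmetry, if instead $x_\tau=0$, there is a choice for which $\sum_{t\in I}m_t(x_t-1)\ge64\lambda\ell$.

*Proof.* Select $2\lfloor\ell/8\rfloor$ odd rounds of $I$ with $\alpha_t\le\theta(\ell)$, and call them *pulses*. Set $|m_t|=\mu$ at the pulses and $m_t=0$ elsewhere. No two pulses are adjacent. By (1), the values $g_t^2$, and hence the steps $\eta_t$, do not depend on the signs of the pulses. We may therefore choose the signs after computing the steps.

Cut $I$ into windows of length $\bar n=\min\{\ell,\max\{1,\lfloor n/4\rfloor\}\}$, the last one possibly shorter. There are at most $2\ell/\bar n$ windows, and $\bar n\ge nw(\ell)/8$. Say that a pulse has *rank* $j$ if it is the $j$-th pulse in its window. For any $\xi>0$, at most $2\xi\ell$ pulses have rank at most $\xi\bar n$.

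Each pulse has $|g_t|\ge\mu$. Its squared gradient keeps weight at least $1/(en)$ in the second moment for the rest of its window, because $n/4\le n_t\le n$. A pulse of rank $j$ thus has $\hat v_t\ge j\mu^2/(en)$, and its step length satisfies
$$\mu\eta_t\le\frac{A\rho}{M\ell}\Big(\frac{\bar n}j\Big)^p.\tag{10}$$

Group the pulses into consecutive pairs. As $\ell\ge\rho\ge40$, there are at least $\ell/10$ pairs. Assign signs as follows.

1. A pair containing a pulse of rank at most $\lambda\bar n$ receives $(-,-)$. There are at most $2\lambda\ell$ such pairs. By (7) and (10), each pulse in every other pair has step length at most $A\rho^{1+p}/(M\ell)\le1/4$.

2. At least $\ell/20$ pairs have both ranks above $\bar n/40$. Give $k=\lceil Q\lambda\ell\rceil$ of them the signs $(+,+)$. This is possible because $k\le2Q\lambda\ell\le\ell/20$ when $\rho\ge40Q$. By (10), their total step length is at most $4QA\,40^p/M=1/4$.

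3. In every remaining pair, the pulse with the longer step is negative and the other is positive. Ties are broken arbitrarily.

Consider the distance $1-x$, which is initially zero. A pair of type 1 does not increase it. A pair of type 3 in the order $(+,-)$ does not increase it either. After a pair of type 3 in the order $(-,+)$, it is at most the larger of its previous value and $1/4$. The pairs of type 2 increase it by at most $1/4$ in total. Hence $x_t\ge1/2$ at every pulse of type 2.

We now add up the contributions to $\sum m_tx_t$. A pair of type 1 contributes at least $-2\mu$, and a pair of type 2 at least $\mu$. A pair of type 3 with first pulse $t$ contributes $m_t(x_t-x_{t+1})\ge0$. The total is at least $\mu\lambda\ell(Q-4)=64\lambda\ell$. ∎

We now turn to Lemma 4. Suppose first that some slow block has length at least $T/64$. Play $m_t=0$ outside it, and use the second form of Lemma 6 inside it. Then
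$$\Gamma(1)\ge\lambda T-\lambda T/2=\lambda T/2,$$
which suffices. From now on, assume that every slow block is shorter than $T/64$.

**Finding a fast block followed by a slow one.** Let $I_0$ be a slow base block. For $j\ge1$, let $I_j$ consist of the $2^j\ell_0$ rounds immediately before $I_{j-1}$. As long as $I_{j-1}$ is slow, the union $I_0\cup\dots\cup I_j$ has length less than $4|I_{j-1}|<T/16$. So $I_j$ lies in $(T/4,T]$ and is a block. The lengths double, so there is a first $j$ for which $I_j$ is fast.

We call the pair $(I_j,I_{j-1})$ a *trap* of size $\ell=|I_{j-1}|\ge\ell_0$. If it starts at $\tau$, it occupies $[\tau,\tau+3\ell)$, and $I_0\subseteq[\tau,\tau+4\ell)$.

**Selecting separated traps.** Associate with each trap the interval $[\tau,\tau+4\ell+n)$. These intervals cover all slow base blocks, so their union has length at least $T/8$. By the Vitali covering lemma, a finite family of intervals has a disjoint subfamily whose total length is at least one third of the length of the union. We thus obtain traps with starts $\tau_k$ and sizes $\ell_k$ whose intervals are disjoint and satisfy $\sum_k(4\ell_k+n)\ge T/24$. Since $4\ell_k+n\le5\ell_k/w(\ell_0)$,
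$$\sum_k\ell_k\ge\frac{T\,w(\ell_0)}{120}.\tag{11}$$

**The strategy.** The adversary idles by default. At round $\tau_k$, it runs trap $k$ if $nv_{\tau_k-1}\le2\kappa\ell_k$, and otherwise keeps idling. To run a trap, it applies Lemma 5 on the fast block and then Lemma 6 on the slow block. The round before a trap is idle, and the last round of the fast block has $m_t=0$, so both lemmas apply.

A trap that is run contributes to $\Gamma(0)$ at least
$$-\lambda\ell_k+64\lambda\ell_k-\tfrac32\lambda\ell_k\ge3\lambda\ell_k.$$
The sum of $m_t^2$ over its rounds is at most $3\ell_k$. An idle round contributes $m_t^2/(2\lambda)\ge\lambda m_t^2$. Therefore
$$\Gamma(0)\ge\lambda\sum_{k\text{ run}}\ell_k,\qquad\Gamma(0)\ge\lambda\sum_tm_t^2.\tag{12}$$

It remains to account for the skipped traps. The starts $\tau_k$ are at least $n$ apart, so (6) and (12) give
$$2\kappa\sum_{k\text{ skipped}}\ell_k\le\sum_knv_{\tau_k-1}\le\frac4{1-1/e}\sum_tg_t^2\le\frac{7B^2}\lambda\,\Gamma(0).$$
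Hence $\lambda\sum_k\ell_k\le(1+4B^2/\kappa)\,\Gamma(0)$, and (11) completes the proof. ∎

## G Proof of Theorem 6

Use the reductions and notation of Appendix B. Lemma 1, and hence (5), holds for any positive preconditioner. Let $\ell_0$ be the least even integer that is at least $\rho\sqrt T$. The hypotheses imply (7), together with
$$w(\ell_0)=1,\qquad\theta(\ell_0)\ge\frac1{2M\sqrt T},\qquad\lambda\ge\frac1{\sqrt T}.$$

Suppose that more than half of the base blocks are fast. Use the strategy of Appendix E with $z=1$. Since $\hat v_t\le3$ in every round, summing (9) gives
$$\Gamma(0)\ge cT\min\{\theta(\ell_0),\lambda\}\ge c\sqrt T.$$

Otherwise there is a slow base block. Lemma 6 remains valid for $p$-AMSgrad. Its proof uses only lower bounds on $\hat v_t$ and the fact that $\hat v_t$ does not depend on the signs of the pulses. Lemma 5 remains valid if $m_t=0$ in all earlier rounds, since then $\max_{s\le t}v_s\le\kappa w(L)$ throughout its block.

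If some slow block has length at least $T/64$, we obtain $\Gamma(1)\ge\lambda T/2\ge\sqrt T/2$ as in Appendix F. If not, the construction there produces a trap. Run this single trap and idle in all other rounds. Then $\Gamma(0)\ge\lambda\ell_0\ge\sqrt T$.

In every case, (5) gives $R(T)\ge c\sqrt T-b$. The term $b$ is absorbed because $T\ge C$. ∎
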